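# A Short Proof of Asymptotic Normality for Data-driven (S, s) Policies with Demand Censoring

Claude

*Autonomous unpublished manuscript*

Ban (2020) estimates a finite-horizon $(S,s)$ policy from $n$ selling seasons, some of them censored, and states that the estimated levels are asymptotically normal. We give a short proof of joint asymptotic normality that treats censored and uncensored data together. It consists of one deterministic backward induction on the marginal cost, combined with the classical limit theorems for an empirical distribution function. We assume independent bounded demands with densities, a unique, interior and nondegenerate optimum, and a nonvanishing share of uncensored seasons. With setup costs, we also need bounded densities and differentiability of each demand distribution at one point. The variance formulas printed by Ban are incorrect in general, so we prove the theorem with corrected formulas. One correction, for error inherited from later periods, is due to Zhang, Ye and Haskell (2025). The other concerns censoring and is needed even with a single period.

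*Key words:* inventory management; demand censoring; asymptotic normality; error propagation; delta method

## 1. Introduction

A decision-maker who computes an inventory policy from past data needs to know how far it may be from the optimal one. For the model of Scarf (1960), the main result of Ban (2020) answers this with a central limit theorem for the estimated order-up-to levels and reorder points. Her Theorem 4 concerns fully observed demand, and her Theorem 5 allows some seasons to record only sales. We use the numbering of the accepted manuscript dated April 20, 2019.

We consider two questions: (Q1) how little is needed to prove normality, and (Q2) what are the limiting variances?

For (Q1), we observe in Sec. 3 that Ban's estimator solves the ordinary dynamic program for a reweighted empirical distribution. Censoring and optimization can therefore be handled separately. The first takes two algebraic identities, and the second takes only calculus.

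For (Q2), we give the variances in Sec. 4. They differ from the printed ones, and the examples in Sec. 5 show that **Theorems 4 and 5 are false with their printed variances**. What we prove is their normality assertion, for the same estimators, with the correct variances. It holds for every finite horizon, all setup costs and every limiting censored fraction below one, under the regularity conditions in Sec. 2.2.

### 1.1. Summary of main contributions

First, we simplify the proof. The closest argument that accounts for error propagation is that of Zhang et al. (2025), for uncensored data. It proves consistency separately using Donsker classes, bounds the jumps of the empirical derivative, and develops a uniform Hájek projection theorem for multi-sample U-processes. For censoring, Ban (2020) uses Stein's method and a long covariance calculation.

Our proof needs none of these steps. Marginal costs have total variation bounded independently of the demand distributions, so one integration by parts controls the interaction between current and future sampling errors. Consistency, the $\sqrt n$ rate and the limit then come from the same induction.

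Second, we obtain the correct variances under censoring. To our knowledge, the error in the printed censoring term has not been noted before.

### 1.2. Literature Review

Zhang et al. (2025) discovered that Ban's analysis omits the error inherited from later periods, and they proved joint normality without censoring. The uncensored conclusion is therefore theirs. The recursion for right derivatives, and the division of the error into current sampling, future cost and future reorder point, also appear in their work. They obtain further results, including inference for the optimal cost, that we do not revisit.

Milz and Shapiro (2025) and Chen et al. (2026) prove limit theorems for empirical value functions, over finite and infinite horizons respectively. Our concern is the policy levels. For base-stock policies, Levi et al. (2007) and Han et al. (2026) track errors in marginal costs to obtain finite-sample cost guarantees. The latter paper allows censoring and also separates estimation of the distribution from optimization.

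Our statistical devices are classical. Reducing a limit theorem to a deterministic perturbation is the functional delta method (Gill 1989). The integration by parts and the sandwich inequality in Appendix A adapt the textbook treatments of the Wilcoxon statistic and of quantiles (van der Vaart 1998, Chapters 20–21). The reweighted distribution is a special case of the estimator of Kaplan and Meier (1958), used in inventory control by Huh et al. (2011). Its variance has the form familiar from two-phase sampling (Neyman 1938).

### 1.3. Preliminaries

We write $\Rightarrow$ for convergence in distribution, $\mathbb I$ for an indicator, and $\wedge,\vee$ for minimum and maximum. Besides elementary probability, including the Lindeberg central limit theorem, we use one result.

**Donsker's theorem, almost sure form** (Billingsley 1999, Theorems 14.3 and 6.7). *Let $F$ be a continuous distribution function on a compact interval. On a suitable probability space there are $\hat F_N$, $N\ge1$, each distributed as the empirical distribution function of $N$ independent draws from $F$, such that almost surely $\sqrt N(\hat F_N-F)$ converges uniformly to a continuous function.*

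The proofs are in the appendices.

## 2. The Model

### 2.1. The Dynamic Program and Its Marginal Cost

In period $t=1,\dots,T$, demand $D_t$ has distribution function $F_t$. The unit ordering, backlogging and holding costs are $c_t,b_t,h_t\ge0$, and the setup cost is $K_t\ge0$. The discount factor is $\alpha_t\in[0,1)$, with $\alpha_T=0$. Terms indexed by $T+1$ are zero.

Levels are chosen from a compact interval $Y_t$, which in Ban (2020) is the demand range $[\underline D,\bar D]$. Her recursion is

$$
\begin{aligned}
g_t(y,\xi)&=(1-\alpha_t)c_ty+\alpha_tc_t\xi+b_t(\xi-y)^++h_t(y-\xi)^++\alpha_tG_{t+1}\big((y-\xi)\vee s_{t+1}\big),\\
G_t(y)&=\int g_t(y,\xi)\,dF_t(\xi),\qquad y\in\mathbb R,\\
S_t&\in\operatorname*{argmin}_{y\in Y_t}G_t(y),\qquad
s_t=\min\{y\in Y_t:\ y\le S_t,\ G_t(y)=G_t(S_t)+K_t\}.
\end{aligned}\tag{1}
$$

Ties are broken by any measurable rule, and $s_t=\min Y_t$ if the last set is empty. With these conventions, (1) makes sense for arbitrary distributions on $[\underline D,\bar D]$.

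Let $m_t$ be the right derivative of $G_t$, and put $a_t=(1-\alpha_t)c_t-b_t$. By backward induction and dominated convergence, $G_t$ is Lipschitz and

$$
m_t(y)=\int\phi_t(y-\xi)\,dF_t(\xi),\qquad
\phi_t(z)=a_t+(b_t+h_t)\mathbb I(z\ge0)+\alpha_tm_{t+1}(z)\mathbb I(z\ge s_{t+1}).\tag{2}
$$

Both functions are right-continuous. In Ban's notation, $\phi_t(y-\xi)=\dot g_t(y,\xi)$.

Let $\|u\|_v$ be $\sup|u|$ plus the total variation of $u$ on $\mathbb R$. Averaging translates does not increase this norm, and multiplying by the indicator of a half-line at most doubles it. Hence

$$
\|m_t\|_v\le\|\phi_t\|_v\le|a_t|+2(b_t+h_t)+2\|m_{t+1}\|_v.\tag{3}
$$

These norms are therefore bounded by constants that do not depend on the demand distributions. If $F_t$ is continuous, then so is $m_t$, because $\phi_t$ has at most countably many discontinuities.

### 2.2. Problem Assumptions

The following hold for every $t$.

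1. *Demand.* The demands are independent across periods, lie in $[\underline D,\bar D]\subset[0,\infty)$ and have densities. We set $f_t=F_t'$ where this derivative exists, and $f_t=0$ elsewhere.
2. *Identifiability.* $S_t$ is the unique minimizer of $G_t$ on $Y_t$.
3. *Regularity.*
   - (a) $s_t$ and $S_t$ are interior to $Y_t$.
   - (b) $m_t'(S_t)$ exists and is nonzero. If $K_t>0$, then $m_t(s_t)\ne0$.
   - (c) If $\alpha_tK_{t+1}>0$, then $f_t$ is bounded and $F_t$ is differentiable at $S_t-s_{t+1}$.

Assumptions 1 and 2 are Ban's. Assumption 3 is not on her list, but it makes explicit the regularity used in her formulas and proof.

Without (a), an estimate confined to $Y_t$ cannot have a nondegenerate normal limit. Part (b) says that the denominators in her variances, $\mathbb E\ddot g_t(S_t,D_t)$ and $\mathbb E\dot g_t(s_t,D_t)$, exist and do not vanish. In case (c), $\ddot g_t(S_t,\cdot)$ has a point mass at $S_t-s_{t+1}$, so its expectation involves the density there. Her Appendix B.1 invokes a bounded density for period $T$ and treats earlier periods by analogy. Part (c) imposes nothing in the newsvendor and base-stock problems.

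### 2.3. The Available Data

There are $n$ independent seasons, each distributed as $(D_1,\dots,D_T)$. In $n_0$ of them, demand is observed. In the other $n_1=n-n_0$, only $D_t\wedge x_t$ is observed. The stocking levels $x_t$ and the set of censored seasons are known and nonrandom.

We assume $n_1/n\to r\in[0,1)$ and write $p_t=\mathbb P(D_t\ge x_t)$. Ban's Scenario (a) is $n_1=0$, and her Scenario (b) is $1\le n_1\le n-1$.

## 3. Estimation of $(S_t,s_t)_{t=1}^T$

### 3.1. Censoring as a reweighting of the data

Let $\hat F_t$ be the empirical distribution function of all $n$ period-$t$ demands, whether observed or not. Let $\hat F_t^0$ be that of the $n_0$ uncensored seasons. Write $\hat p_t$ and $\hat p_t^0$ for their masses on $[x_t,\infty)$.

Ban's Eq. (7) replaces the cost of each censored observation by the average cost of the fully observed demands in $[x_t,\infty)$. Collecting terms, her objective is an integral against the probability distribution

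$$
d\tilde F_t(\xi)=\mathbb I(\xi<x_t)\,d\hat F_t(\xi)+\frac{\hat p_t}{\hat p_t^0}\,\mathbb I(\xi\ge x_t)\,d\hat F_t^0(\xi),\tag{4}
$$

which is computable from the data. If $\hat p_t^0=0$, we place the mass $\hat p_t$ at $\bar D$.

Her estimator $(\tilde S_t,\tilde s_t)_{t=1}^T$ uses this objective in every period, so it solves (1) with $\tilde F_1,\dots,\tilde F_T$ in place of $F_1,\dots,F_T$. A tilde marks every quantity obtained by this substitution. When $n_1=0$ we have $\tilde F_t=\hat F_t$, which gives her uncensored estimator.

Put $Z_{t,n}=\sqrt n(\tilde F_t-F_t)$.

**LEMMA 1 (The reweighted distribution).** *Under Assumption 1 and the sampling scheme of Sec. 2.3, the following hold for each $t$.*

*(i) The samples can be realized on one probability space, with their law unchanged for each $n$, so that almost surely $Z_{t,n}$ converges uniformly to a continuous function.*

*(ii) For every bounded measurable $\psi$, we have $\int\psi\,dZ_{t,n}\Rightarrow\mathcal N(0,v_t(\psi))$, where*

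$$
v_t(\psi)=\operatorname{Var}\psi(D_t)+\frac r{1-r}\,p_t\operatorname{Var}\big(\psi(D_t)\mid D_t\ge x_t\big).\tag{5}
$$

*The last term is zero if $p_t=0$.*

### 3.2. Sensitivity of the policy to the demand distributions

For $t<T$, define an operator on bounded measurable functions by

$$
(A_tu)(y)=\alpha_t\int_{s_{t+1}}^\infty u(z)f_t(y-z)\,dz-\alpha_tf_t(y-s_{t+1})\int_{s_{t+1}}^{S_{t+1}}u(z)\,dz.\tag{6}
$$

It carries an error $u$ in the next period's marginal cost back to period $t$. The first term is the direct effect, and the second is the effect of moving the next reorder point. The second term vanishes if $\alpha_tK_{t+1}=0$, so Assumption 3(c) makes $A_t$ bounded in the supremum norm.

For $t\le k\le T$, define the bounded functions

$$
\kappa_{k,k}(y,\xi)=\phi_k(y-\xi),\qquad \kappa_{t,k}(\cdot,\xi)=A_t\kappa_{t+1,k}(\cdot,\xi)\quad(t<k),
$$

$$
\psi^S_{t,k}(\xi)=-\frac{\kappa_{t,k}(S_t,\xi)}{m_t'(S_t)},\qquad
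\psi^s_{t,k}(\xi)=\frac1{m_t(s_t)}\int_{s_t}^{S_t}\kappa_{t,k}(y,\xi)\,dy.\tag{7}
$$

If $K_t=0$, then $s_t=S_t$, and we instead set $\psi^s_{t,k}=\psi^S_{t,k}$.

**PROPOSITION 1 (Deterministic expansion).** *Suppose Assumptions 1–3 hold. For each $t$, let $\tilde F_t$ be any nonrandom sequence of distribution functions on $[\underline D,\bar D]$, indexed by $n$, such that $Z_{t,n}=\sqrt n(\tilde F_t-F_t)$ converges uniformly to a continuous function $Z_t$. Then, for every $t$,*

$$
\sqrt n(\tilde S_t-S_t)=\sum_{k=t}^T\int\psi^S_{t,k}\,dZ_{k,n}+o(1),\qquad
\sqrt n(\tilde s_t-s_t)=\sum_{k=t}^T\int\psi^s_{t,k}\,dZ_{k,n}+o(1).\tag{8}
$$

## 4. Asymptotic normality of the estimated policies

**THEOREM 1 (Corrected form of Ban's Theorems 4 and 5).** *Suppose Assumptions 1–3 hold and the data are as in Sec. 2.3, with $n_1/n\to r\in[0,1)$. Then $\sqrt n(\tilde S_t-S_t,\ \tilde s_t-s_t)_{t=1}^T$ converges in distribution to a centered normal vector. Its marginal variances are*

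$$
\tilde\sigma_t^2=\sum_{k=t}^Tv_k(\psi^S_{t,k}),\qquad
\tilde\rho_t^2=\sum_{k=t}^Tv_k(\psi^s_{t,k}).\tag{9}
$$

When these variances are positive, the intervals $\tilde S_t\pm1.96\,\tilde\sigma_t/\sqrt n$ and $\tilde s_t\pm1.96\,\tilde\rho_t/\sqrt n$ each have asymptotic coverage 95%.

### 4.1. Variances with fully uncensored data ($n_0=n$)

Since $m_t(S_t)=0$ and $G_t(s_t)-G_t(S_t)=K_t$, the terms $k=t$ in (9) are

$$
\sigma_t^2=\frac{\mathbb E\big[\dot g_t(S_t,D_t)^2\big]}{m_t'(S_t)^2},\qquad
\rho_t^2=\frac{\mathbb E\big[(g_t(s_t,D_t)-g_t(S_t,D_t)-K_t)^2\big]}{m_t(s_t)^2}\quad(K_t>0).
$$

These are exactly the variances in Ban's Theorem 4. The terms $k>t$ are the propagated error identified by Zhang et al. (2025). By (6), they vanish if $t=T$, if $\alpha_t=0$, or if $S_t-\underline D<s_{t+1}$. In those cases the printed formulas hold.

In general the omitted terms carry a factor $\alpha_t^2$. This equals $0.01$ in Ban's experiments, which may explain why they did not reveal the omission.

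### 4.2. Variances with censored data ($n_0<n$)

By (5), censoring adds variance only when an influence function varies over the demands that censoring hides. Ban's Theorem 5 instead adds to $\sigma_t^2$ or $\rho_t^2$ the amount

$$
r\left\{\frac{1+p_t}{p_t}\big(\mathbb E[U\,\mathbb I(D_t\ge x_t)]\big)^2+\frac r{1-r}\operatorname{Var}\big(U\,\mathbb I(D_t\ge x_t)\big)\right\},\tag{10}
$$

where $U$ is $\psi^S_{t,t}(D_t)$ or $\psi^s_{t,t}(D_t)$, minus its mean. One source of the discrepancy is in her Appendix B.3. There, $p_t/\hat p_t^0$ is replaced by 1 inside a variance, although it fluctuates on the relevant $n^{-1/2}$ scale.

*Remark (all seasons censored).* Ban also comments on data with no uncensored season. Suppose the $n_0$ seasons are themselves censored, at levels $\bar x_t\ge x_t$. Suppose also that $Y_t=[\underline D,u_t]$, with $S_t<u_t<\bar x_t$ for all $t$ and $u_t-\underline D\le u_{t+1}$ for $t<T$.

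Then $\tilde F_t$ is observable on $(-\infty,u_t]$. By (2) and backward induction, so is $\tilde m_t$: for $y\le u_t$, its continuation term involves only $\xi\le y-\tilde s_{t+1}\le u_t$ and $y-\xi\le u_{t+1}$. The estimates can thus be computed from sales alone, and Theorem 1 applies to them. We make no claim for fully censored data without these conditions.

## 5. Two examples

**Example 1 (The printed censoring term fails).** Let $T=1$, let $D_1$ be uniform on $Y_1=[0,1]$, and take $c_1=0$, $b_1=h_1=1$ and $K_1=1/16$. Then $G_1(y)=1/4+(y-1/2)^2$ on $[0,1]$, so $S_1=1/2$ and $s_1=1/4$. Assumptions 1–3 hold. Take $x_1=3/4$ and $r=1/2$.

Since $\tilde F_1=\hat F_1$ below $3/4$, the estimate $\tilde S_1$ is a median of all $n$ demands with probability tending to one. Its asymptotic variance is the classical $1/4$, in agreement with (9).

In (10), however, $p_1=1/4$ and $U=-1/2$ on $\{D_1\ge3/4\}$. The printed variance is therefore

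$$
\frac14+\frac12\left(\frac5{64}+\frac3{64}\right)=\frac5{16}.
$$

This refutation does not depend on Theorem 1. Censoring likewise leaves $\tilde s_1$ unchanged with probability tending to one, whereas (10) adds $9/256$ to its variance.

**Example 2 (Propagated error does not vanish).** Let $T=2$ with no censoring, and give period 2 the parameters of Example 1. In period 1, let demand be uniform on $Y_1=[0,1]$, with $c_1=0$, $b_1=3$, $h_1=1$, $K_1=1/16$ and $\alpha_1=\alpha\in(0,1)$. On $[0,1]$,

$$
m_1(y)=4y-3+\alpha\int_{1/4}^{y\vee(1/4)}(2z-1)\,dz.
$$

This is strictly increasing and vanishes at $S_1=3/4$, where its slope is $4+\alpha/2$. Also $G_1(0)-G_1(S_1)\ge9/8>K_1$, so Assumptions 1–3 hold.

By (6), $\kappa_{1,2}(S_1,\xi)=\alpha(|3/4-\xi|-|1/2-\xi|)$. At $\xi=D_2$ this has mean $\alpha/16$ and second moment $5\alpha^2/96$. Hence

$$
\tilde\sigma_1^2=\sigma_1^2+\frac{37\alpha^2}{768\,(4+\alpha/2)^2}>\sigma_1^2.
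$$

## 6. Conclusion

Under Assumptions 1–3, asymptotic normality of the estimated $(S,s)$ policy follows from a deterministic expansion of the marginal-cost recursion. The sampling scheme enters only through Lemma 1, so another censoring design can be treated by proving the corresponding lemma. Estimating the variances (9) from data involves density values, and we leave that problem to future work.

## Appendix A: Proofs of results in Section 3

### A.1. Proof of Lemma 1

Drop the index $t$.

(i) Apply Donsker's theorem independently to the uncensored sample and to the demands of the censored seasons. The process $\sqrt n(\hat F-F)$ is the sum of the two empirical processes with weights $\sqrt{n_0/n}$ and $\sqrt{n_1/n}$. If $r=0$, the second summand tends to zero. Thus $\sqrt n(\hat F-F)$ and $\sqrt n(\hat F^0-F)$ almost surely converge uniformly to continuous functions.

If $p=0$, then $\tilde F=\hat F$ and we are done. Otherwise, almost surely for all large $n$, we have $\hat p^0>0$, no demand equals $x$, and (4) reads

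$$
1-\tilde F(z)=\frac{\big(1-\hat F(z\wedge x)\big)\big(1-\hat F^0(z\vee x)\big)}{1-\hat F^0(x)}.
$$

Replacing both empirical functions by $F$ turns the right side into $1-F(z)$. The denominator tends to $p>0$, so a first-order Taylor expansion in the three factors holds uniformly in $z$. This proves (i).

(ii) If $p=0$, this is the ordinary central limit theorem, so let $p>0$. Since $dZ_n$ has total mass zero, we may assume $\mathbb E\psi(D)=0$. Set

$$
\psi_1(\xi)=\big(\psi(\xi)-\mathbb E[\psi(D)\mid D\ge x]\big)\mathbb I(\xi\ge x),\qquad\psi_0=\psi-\psi_1.
$$

Both have mean zero. They are uncorrelated, because $\psi_0$ is constant on $[x,\infty)$ and $\psi_1$ vanishes elsewhere. For the same reason, when $\hat p^0>0$, (4) gives

$$
\int\psi\,dZ_n=\sqrt n\int\psi_0\,d\hat F+\frac{\hat p}{\hat p^0}\,\sqrt n\int\psi_1\,d\hat F^0.
$$

The ratio tends to 1 in probability and multiplies a centered term of bounded variance, so it can be replaced by 1. What remains is a sum over seasons of independent centered variables, each bounded by a constant times $n^{-1/2}$. Its variance is

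$$
\operatorname{Var}\psi_0(D)+\frac n{n_0}\operatorname{Var}\psi_1(D)\ \longrightarrow\ \operatorname{Var}\psi(D)+\frac r{1-r}\operatorname{Var}\psi_1(D)=v(\psi).
$$

Lindeberg's theorem completes the proof. $\square$

### A.2. Proof of Proposition 1

For a right-continuous $\phi$ of bounded variation, write $\phi(w)=\phi(-\infty)+\int\mathbb I(z\le w)\,d\phi(z)$. Since $dZ_{t,n}$ has total mass zero, Fubini's theorem gives

$$
\int\phi(y-\xi)\,dZ_{t,n}(\xi)=\int Z_{t,n}(y-z)\,d\phi(z).\tag{A.1}
$$

Define

$$
\zeta_t(y)=\int Z_t(y-z)\,d\phi_t(z),\qquad\gamma_T=\zeta_T,\qquad\gamma_t=\zeta_t+A_t\gamma_{t+1}.
$$

By (A.1), $\int\kappa_{k,k}(\cdot,\xi)\,dZ_{k,n}(\xi)\to\zeta_k$ uniformly. The operators $A_t$ are bounded and, by Fubini's theorem, commute with integration in $\xi$. Hence $\sum_{k\ge t}\int\kappa_{t,k}(\cdot,\xi)\,dZ_{k,n}(\xi)\to\gamma_t$ uniformly. It therefore suffices to prove

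$$
\sqrt n(\tilde S_t-S_t)\to-\frac{\gamma_t(S_t)}{m_t'(S_t)},\qquad
\sqrt n(\tilde s_t-s_t)\to\frac1{m_t(s_t)}\int_{s_t}^{S_t}\gamma_t,\tag{L$_t$}
$$

where the second limit is replaced by the first if $K_t=0$.

Call $y$ *regular for period $t$* if $\alpha_tK_{t+1}=0$ or $F_t$ is differentiable at $y-s_{t+1}$. Almost every $y$ is regular, and so is $S_t$ by Assumption 3(c). Put $\Delta_t=\sqrt n(\tilde m_t-m_t)$. We prove (L$_t$) by backward induction, together with:

> **(M$_t$)** $\Delta_t(y)$ is bounded uniformly in $n$ and $y$. Moreover, $\Delta_t(y_n)\to\gamma_t(y)$ whenever $y$ is regular for period $t$ and $y_n=y+O(n^{-1/2})$.

**Step 1. (M$_t$) implies (L$_t$).** Drop the index $t$. Since $\tilde m\to m$ uniformly, $\tilde G-\tilde G(S)\to G-G(S)$ uniformly on $Y$. Assumption 2 then gives $\tilde S\to S$. For large $n$ the minimizer $\tilde S$ is interior, so $\tilde m(\tilde S-)\le0\le\tilde m(\tilde S)$. As $m$ is continuous, this says

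$$
\Delta(\tilde S-)\le-\sqrt n\,m(\tilde S)\le\Delta(\tilde S).\tag{A.2}
$$

Since $m(S)=0$, the middle term is $-(m'(S)+o(1))\sqrt n(\tilde S-S)$. Boundedness of $\Delta$ gives $\tilde S-S=O(n^{-1/2})$. By (M$_t$), both outer terms now tend to $\gamma(S)$. For the left one, choose $y_n\in(\tilde S-1/n,\tilde S)$ with $|\Delta(y_n)-\Delta(\tilde S-)|\le1/n$. This proves the first limit.

If $K=0$, then $s=S$ and $\tilde s$ also minimizes $\tilde G$, so the same argument applies to $\tilde s$.

Let $K>0$. The function $G-G(S)-K$ has no zero in $Y$ to the left of $s$, and it changes sign at $s<S$ because $m(s)\ne0$. It is the uniform limit on $Y$ of the continuous functions $\tilde G-\tilde G(\tilde S)-K$. Hence $\tilde s$ is eventually their first zero, and $\tilde s\to s$. The equations $\int_{\tilde s}^{\tilde S}\tilde m=-K=\int_s^Sm$ give

$$
\sqrt n\int_s^{\tilde s}m=\int_{\tilde s}^{\tilde S}\Delta+\sqrt n\int_S^{\tilde S}m.
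$$

The left side is $(m(s)+o(1))\sqrt n(\tilde s-s)$. On the right, the first term tends to $\int_s^S\gamma$ by bounded convergence. The second tends to zero, because $m(S)=0$ and $\tilde S-S=O(n^{-1/2})$. This proves (L$_t$).

**Step 2. (M$_T$) holds, and (M$_{t+1}$) and (L$_{t+1}$) imply (M$_t$).** Write $s=s_{t+1}$ and $\tilde s=\tilde s_{t+1}$, so that $\tilde s-s=O(n^{-1/2})$. Subtract (2) from its version with tildes and apply (A.1). This gives the exact identity

$$
\begin{aligned}
\Delta_t(y)={}&\underbrace{\int Z_{t,n}(y-z)\,d\tilde\phi_t(z)}_{\text{(I)}}
+\alpha_t\underbrace{\int\Delta_{t+1}(y-\xi)\,\mathbb I(y-\xi\ge\tilde s)f_t(\xi)\,d\xi}_{\text{(II)}}\\
&-\alpha_t\underbrace{\sqrt n\int_s^{\tilde s}m_{t+1}(z)f_t(y-z)\,dz}_{\text{(III)}}.
\end{aligned}
$$

If $\alpha_t=0$, and in particular if $t=T$, only (I) is present and $\tilde\phi_t=\phi_t$. We show that each term is uniformly bounded, and we find its limit at $y_n=y+O(n^{-1/2})$ for regular $y$.

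*Term (I).* It is bounded by $\sup|Z_{t,n}|\,\|\tilde\phi_t\|_v$, which is $O(1)$ by (3). The function $Z_t$ is continuous with compact support, so $Z_{t,n}(y_n-\cdot)\to Z_t(y-\cdot)$ uniformly. Thus

$$
\text{(I)}=\zeta_t(y)+\int Z_t(y-z)\,d(\tilde\phi_t-\phi_t)(z)+o(1).
$$

If $Z_t$ is replaced by a continuously differentiable $W$ of compact support, the integral becomes $\int W'(y-z)(\tilde\phi_t-\phi_t)(z)\,dz$. This tends to zero by bounded convergence, since the induction hypothesis gives $\tilde\phi_t(z)\to\phi_t(z)$ for $z\ne s$. Such functions $W$ approximate $Z_t$ uniformly, and by (3) the replacement error is at most a constant times $\sup|W-Z_t|$. Hence (I) $\to\zeta_t(y)$.

*Term (II).* It is bounded by $\sup|\Delta_{t+1}|$. For almost every $\xi$, the point $y-\xi$ is regular for period $t+1$ and differs from $s$. Dominated convergence gives

$$
\text{(II)}\to\int_s^\infty\gamma_{t+1}(z)f_t(y-z)\,dz.
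$$

*Term (III).* By the mean value theorem for integrals, there is a $z_n$ between $s$ and $\tilde s$ with

$$
\text{(III)}=\sqrt n\,m_{t+1}(z_n)\big[F_t(y_n-s)-F_t(y_n-\tilde s)\big].
$$

If $K_{t+1}=0$, then $s=S_{t+1}$, so $\sqrt n\,m_{t+1}(z_n)=O(1)$ by Assumption 3(b). Since $F_t$ is uniformly continuous, (III) tends to zero uniformly in the evaluation point.

If $K_{t+1}>0$, then (III) is uniformly bounded because $f_t$ is bounded. Both arguments of $F_t$ lie within $O(n^{-1/2})$ of $y-s$, where $F_t$ is differentiable. The bracket is therefore $f_t(y-s)(\tilde s-s)+o(n^{-1/2})$, while $m_{t+1}(z_n)\to m_{t+1}(s)$.

Using (L$_{t+1}$), we obtain in both cases

$$
\text{(III)}\to f_t(y-s)\int_s^{S_{t+1}}\gamma_{t+1}.
$$

By (6), the three limits combine to $\zeta_t(y)+(A_t\gamma_{t+1})(y)=\gamma_t(y)$. This proves (M$_t$) and completes the induction. $\square$

## Appendix B: Proofs of results in Section 4

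### B.1. Proof of Theorem 1

Each $\tilde F_k$ depends only on period-$k$ demands, so $Z_{1,n},\dots,Z_{T,n}$ are independent. Realize the data on the product of the spaces given by Lemma 1(i). Proposition 1 applies to almost every outcome, so the remainders in (8) tend to zero almost surely there. Their laws are unchanged, so they tend to zero in probability for the original data.

Any fixed linear combination of the $2T$ scaled errors is consequently $\sum_k\int\psi_k\,dZ_{k,n}+o_P(1)$. Here $\psi_k$ is the corresponding combination of the bounded functions $\psi^S_{t,k}$ and $\psi^s_{t,k}$, $t\le k$. By Lemma 1(ii) and independence, this converges in distribution to $\mathcal N\big(0,\sum_kv_k(\psi_k)\big)$. The Cramér–Wold device gives joint normality, and single coordinates give (9). $\square$
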